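\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cert}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Poly}{\mathcal{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\oig}{\mathsf{OIG}}
\newcommand{\trans}{\mathsf{Trans}}
\newcommand{\algobox}[1]{\begin{center}\setlength{\fboxsep}{7pt}\fbox{\parbox{0.92\linewidth}{#1}}\end{center}}

\title{Relatively Smart, Relatively Simple:\\ Short Proofs of the Quadratic Blowup}
\author{Claude}
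\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A supervised learner is \emph{relatively smart} if, on each marginal distribution, it competes with every error guarantee that can be soundly certified from unlabeled data. Dughmi and Pour proved that the One-Inclusion Graph learner achieves this with a quadratic blowup in sample size, and that no learner achieves a smaller exponent. We give short, self-contained proofs of both halves of this result.

The upper bound follows from one comparison between sampling with and without replacement. For the lower bound, we replace random set systems with graphs of polynomials, and uniformity testing with a check for a repeated sample point. No tail inequality is needed. Both conclusions also become stronger: the multiplicative loss in error drops from $e$ to $1$, and the lower bound on the blowup rises from $m^{2-\beta}$, for each $\beta>0$, to the tight $\Omega(m^2)$.
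\end{abstract}

\section{Introduction}\label{sec:intro}

The number of labels needed to learn a hypothesis class can depend heavily on the distribution of the unlabeled data, known as the \emph{marginal}, and on whether the learner knows that distribution. This paper concerns the price of not knowing it, in realizable binary classification.

\subsection*{Smart and Relatively Smart Learning}

Benedek and Itai~\cite{BI91} studied learners designed for one fixed marginal. Darnst\"adt and Simon~\cite{DS11} asked for a single \emph{smart} learner that keeps up with all such specialists. This is impossible in general~\cite{DKRZ94,DSS13}.

Dughmi and Pour~\cite{DP26a} recovered a general positive result by changing the benchmark. A specialist must now come with a \emph{certifier}: a statistic of the unlabeled sample whose expectation bounds the specialist's error under every marginal. A \emph{relatively $(\alpha,\sigma)$-smart} learner uses $\sigma(m,\eta)$ samples to match any bound certified with $m$ samples, up to a factor $\alpha$ and an additive term $\eta$. Their main result has two halves.
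\begin{itemize}[itemsep=0pt]
\item For every class, the One-Inclusion Graph (OIG) learner of Haussler, Littlestone and Warmuth~\cite{HLW94} is relatively $(e,em^2/\eta)$-smart \cite[Theorem~3.2]{DP26a}.
\item For some class on a countable domain, no learner is relatively $(\alpha,\sigma)$-smart with $\sigma=O_\eta(m^{2-\beta})$, whatever the constants $\alpha,\beta>0$ \cite[Theorem~4.1]{DP26a}.
\end{itemize}

\subsection*{Our Results}

We reprove both halves. Theorem~\ref{thm:upper} shows that OIG is relatively smart with $\alpha=1$ and blowup $m(m+1)/\eta$. The original proof makes two separate changes of sampling scheme, one for the certifier and one in a reduction between transductive and PAC learning. It joins them through the optimal distribution-fixed error rates and their monotonicity. We make a single change of sampling scheme, applied to the \emph{difference} between the specialist's loss and its certificate. The intermediate steps disappear, and so does the factor $e$.

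The larger saving is in the negative half, where Theorem~\ref{thm:lower} shows that a blowup of $\Omega(m^2)$ is necessary. Three parts of the original argument are replaced.
\begin{itemize}[itemsep=2pt]
\item \emph{The class.} It was built by two rounds of the probabilistic method \cite[Lemmas~4.2 and~4.3]{DP26a}, repeated along a sequence $\beta\to0$. Ours is explicit. Its two properties are that a nonzero polynomial has few roots and that polynomials interpolate.
\item \emph{The certifier.} It relied on the analysis of a uniformity tester~\cite{GR00,DGPP19}, a wrapper around that tester, and three cases according to total variation distance \cite[Lemma~4.4 and Appendix~B]{DP26a}. Ours checks that the sample points are distinct and lie in the intended support. One application of Cauchy--Schwarz (Lemma~\ref{lem:birthday}) handles all marginals together.
\item \emph{The hardness of learning.} It was proved by counting approximately balanced labelings \cite[Lemma~4.5]{DP26a}. In our class an unseen label is exactly a fair coin.
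\end{itemize}

\subsection*{Connection to Earlier Arguments}

The outline of both proofs is due to Dughmi and Pour~\cite{DP26a}. For the upper bound, we follow them in invoking soundness on an empirical distribution and then the transductive optimality of OIG. They point to a related birthday argument in testable learning \cite[Theorem~6.2]{GKK23}, and the underlying comparison of sampling schemes is classical~\cite{Fre77,DF80}. For the lower bound, we keep their plan of nearly disjoint sets, each carrying one random-looking hypothesis, with a specialist that chooses between that hypothesis and the constants. Graphs of polynomials are a standard source of nearly disjoint sets~\cite{RS60,NW94}, and the limited independence of their values is equally standard~\cite{Jof74,Sha79}. Collisions have long been used in distribution testing~\cite{GR00}, including tests that reject at a single collision~\cite{FMO18}.

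In a sequel~\cite{DP26b}, Dughmi and Pour use packing numbers and double sampling to show that every proper consistent learner is relatively $(128,\lceil256(m+1)^2/\eta\rceil)$-smart. They also give a semi-supervised learner which, like the auxiliary learner in our Section~\ref{sec:pf-upper}, reads only $m$ labels from a pool of quadratic size. Their lower bound there concerns oracle-efficient learners and again uses uniformity testing. We use no lemma from either paper.

\subsection*{Roadmap}

Section~\ref{sec:defs} recalls the model. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds, and can be read in either order. Appendix~\ref{app:oig} recalls the OIG learner.

\subsection*{Basic Notation}

We write $\NN=\{1,2,\ldots\}$ and $[n]=\{1,\ldots,n\}$. The mass that a distribution $\D$ gives to a point $x$ is $\D[x]$. For a finite set or sequence $S$, the distribution of a uniformly chosen entry is $\D_S$. The sequence $S$ labeled by a function $h$ is $S_h$. The notation $O_\eta$ hides factors that depend on $\eta$.

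\section{Relatively Smart Learning}\label{sec:defs}

The definitions below are those of~\cite{DP26a} in the distribution-free setting. Fix a domain $\X$ and a class $\HH\subseteq\{0,1\}^\X$. When $\X$ is uncountable we assume, as that paper does, that the functions we integrate are measurable. For a marginal $\D$ and a target $h\in\HH$, the loss of a predictor $f$ is $L(f,\D_h)=\PP_{x\sim\D}[f(x)\ne h(x)]$. The fraction of a labeled sample $T_h$ that $f$ gets wrong is $L(f,T_h)$. A \emph{learner} $\A$ maps labeled samples to predictors, and its error rate is
\[
\eps_\A(\D,m)=\sup_{h\in\HH}\ \EE_{T\sim\D^m}\bigl[L(\A(T_h),\D_h)\bigr].
\]
Learners may be randomized, in which case all errors are averaged over their coins.

\begin{definition}[Sound certifier]
For a function $\Cert$ from finite sequences over $\X$ to $[0,1]$, put $\eps_\Cert(\D,m)=\EE_{T\sim\D^m}[\Cert(T)]$. We call $\Cert$ a \emph{sound certifier} for $\A$ if $\eps_\A(\D,m)\le\eps_\Cert(\D,m)$ for all marginals $\D$ and all $m\in\NN$.
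\end{definition}

\begin{definition}[Certifiable error rate]
A function $\eps(\D,m)$ with values in $[0,1]$ is a \emph{certifiable error rate} if each marginal $\D$ has a learner with a sound certifier $\Cert$ such that $\eps_\Cert(\D,m)\le\eps(\D,m)$ for all $m$.
\end{definition}

\begin{definition}[Relatively smart learning]\label{def:smart}
Let $\alpha>0$ and $\sigma:\NN\times(0,1)\to\NN$. A learner $\A$ is \emph{relatively $(\alpha,\sigma)$-smart} if
\[
\eps_\A(\D,\sigma(m,\eta))\le\alpha\,\eps(\D,m)+\eta
\]
for all certifiable error rates $\eps$, marginals $\D$, $m\in\NN$ and $\eta\in(0,1)$.
\end{definition}

If $\Cert$ is sound for some learner, then $\eps_\Cert$ is itself a certifiable rate. Conversely, at each $\D$, a certifiable rate is bounded below by some such $\eps_\Cert$. Definition~\ref{def:smart} is therefore unchanged if $\eps$ ranges only over the rates $\eps_\Cert$ of sound certifiers, and we use it in that form.

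\section{Distribution-Free Setting: The OIG Learner}\label{sec:upper}

For a dataset $S=(x_1,\ldots,x_M)$, let $S_h^{(-i)}$ be $S_h$ without its $i$th entry. The \emph{worst-case transductive error} of a learner $\B$ on $S$ is
\[
\eps^\trans_\B(S)=\max_{h\in\HH}\frac1M\sum_{i=1}^M\PP\Bigl[\B\bigl(S_h^{(-i)}\bigr)(x_i)\ne h(x_i)\Bigr],
\]
where the probability is over the coins of $\B$. All we need about OIG is its defining property: it minimizes this quantity on every $S$ (see Appendix~\ref{app:oig}).

\begin{theorem}\label{thm:upper}
Fix any domain and hypothesis class, and let $\Cert$ be a sound certifier for a learner $\A$. For every marginal $\D$ and all $m,N\in\NN$,
\[
\eps_\oig(\D,N)\le\eps_\Cert(\D,m)+\frac{m(m+1)}{N+1}.
\]
Hence OIG is relatively $(1,\sigma)$-smart whenever $\sigma(m,\eta)+1\ge m(m+1)/\eta$ for all $m$ and $\eta$. In particular it is relatively $(e,em^2/\eta)$-smart, with the sample size rounded either way.
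\end{theorem}

Here is the idea. Draw $m$ training points and one test point from a dataset $S$. If the draws are with replacement, soundness says that the loss of $\A$ is at most its certificate, on average. This remains nearly true without replacement. But then the loss is a transductive error, which OIG matches, and for random $S$ the certifier is reading an i.i.d.\ sample from $\D$.

\subsection{Formal Proof of Theorem~\ref{thm:upper}}\label{sec:pf-upper}

Let $M=N+1$. We may assume $M>m$, since otherwise the bound exceeds $1$. Let $\B$ be the learner that draws $m$ of its training examples at random without replacement and runs $\A$ on them.

Fix $S=(x_1,\ldots,x_M)$ and $h\in\HH$. Draw indices $i_0,\ldots,i_m$ independently and uniformly from $[M]$, and set
\[
T=(x_{i_1},\ldots,x_{i_m}),\qquad
W=\mathbf{1}\bigl[\A(T_h)(x_{i_0})\ne h(x_{i_0})\bigr]-\Cert(T)\ \in[-1,1].
\]
Soundness at the marginal $\D_S$ gives $\EE[W]\le0$. The event $E$ that the $m+1$ indices are distinct fails with probability at most $\binom{m+1}{2}/M$. Therefore
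\[
\EE[W\mid E]=\EE[W]+\PP[E^c]\bigl(\EE[W\mid E]-\EE[W\mid E^c]\bigr)\le\frac{m(m+1)}{M}.
\]
Given $E$, the index $i_0$ is uniform and $T$ is drawn without replacement from the other positions. So the conditional mean of the indicator in $W$ is the transductive error of $\B$ on $S$ with target $h$. The conditional mean of $\Cert(T)$ does not depend on $h$. Maximizing over $h$ gives
\[
\eps^\trans_\oig(S)\le\eps^\trans_\B(S)\le\EE[\Cert(T)\mid E]+\frac{m(m+1)}{M}.
\]
Now average over $S\sim\D^M$. The left side becomes at least $\eps_\oig(\D,N)$, because for each fixed $h$ and $i$ the pair $(S_h^{(-i)},x_i)$ consists of $N$ i.i.d.\ examples and an independent test point. The first term on the right becomes $\eps_\Cert(\D,m)$, because entries of $S$ at distinct positions are i.i.d.\ from $\D$. This proves the inequality. The claims about relative smartness follow, using $m(m+1)\le em^2$ for the last one.\qed

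\section{Distribution-Free Setting: A Tight Impossibility for all Learners}\label{sec:lower}

We now show that, for each fixed $\eta<1/2$, the blowup in Theorem~\ref{thm:upper} is optimal up to a constant factor.

\begin{theorem}\label{thm:lower}
There is a hypothesis class on a countable domain with the following property. If some learner, possibly randomized, is relatively $(\alpha,\sigma)$-smart, then for every $\eta\in(0,1/2)$,
\[
\liminf_{m\to\infty}\frac{\sigma(m,\eta)}{m^2}\ge\Bigl(\frac{1-2\eta}{8\alpha}\Bigr)^2.
\]
In particular, for all $\alpha,\beta>0$ and all $\sigma(m,\eta)=O_\eta(m^{2-\beta})$, no learner is relatively $(\alpha,\sigma)$-smart.
\end{theorem}

We sketch the construction before giving the details. A polynomial $p$ of degree less than $2d$ specifies both a marginal and a target. Its values on one half of a large field give the support points, and its values on the other half give their labels. If $p$ is unknown, fewer than $d$ examples say nothing about the label of a new point. If the support is known, learning is easy, because every other hypothesis vanishes on all but $2d$ of its points. This reasoning fails for marginals that put substantial mass outside the support or on those few points. Once $m$ is a large multiple of $\sqrt d$, such a marginal reveals itself by a stray point or a repeated point.

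\subsection{Formal Proof of Theorem~\ref{thm:lower}}

For $d\in\NN$, let $n=2^d$ and let $F_d$ be the field with $2n$ elements, listed as $a_1,\ldots,a_n,b_1,\ldots,b_n$. Let $\Poly_d$ be the set of polynomials over $F_d$ of degree less than $2d$. The domain is the countable set
\[
\X=\{(d,i,v): d\in\NN,\ i\in[2^d],\ v\in F_d\}.
\]
For $p\in\Poly_d$, let $S_p=\{(d,i,p(a_i)):i\in[n]\}$, and let $\D_p$ be uniform on $S_p$. Define $h_p$ to be $0$ outside $S_p$, and on $S_p$ let
\[
h_p\bigl(d,i,p(a_i)\bigr)=\mathbf{1}\bigl[\,p(b_i)\in\{a_1,\ldots,a_n\}\,\bigr].
\]
The class is $\HH=\{h_p:d\in\NN,\ p\in\Poly_d\}$. We use two properties.
\begin{enumerate}[label=(\roman*)]
\item\label{prop:roots} \emph{If $p\in\Poly_d$ and $h\in\HH\setminus\{h_p\}$, then $h$ equals $1$ on fewer than $2d$ points of $S_p$.} Indeed, write $h=h_q$. If $h_q(d,i,p(a_i))=1$, then $q\in\Poly_d$ and $a_i$ is a root of the nonzero polynomial $p-q$.
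\item\label{prop:indep} \emph{For uniformly random $p\in\Poly_d$, the values of $p$ at any $k\le2d$ distinct elements are independent and uniform in $F_d$.} Indeed, the evaluation map $\Poly_d\to F_d^k$ is linear, and it is onto by Lagrange interpolation.
\end{enumerate}

Certification rests on the following form of the birthday paradox, which assumes nothing about the distribution.

\begin{lemma}\label{lem:birthday}
Let $x_1,\ldots,x_m$ be i.i.d.\ from any distribution $\D$ on $\X$, and let $B\subseteq\X$ be finite. Then
\[
\PP[\,x_1\in B\text{ and }x_1,\ldots,x_m\text{ are distinct}\,]\le\frac{\sqrt{2|B|}}{m}.
\]
\end{lemma}

\begin{proof}
Let $w(x)=\PP[\,x_1=x\text{ and }x_1,\ldots,x_m\text{ are distinct}\,]$, so that $w(x)\le\D[x]$. Draw one more independent point $x_0\sim\D$. Then
\[
\sum_x w(x)^2\le\sum_x\D[x]\,w(x)=\PP[\,x_0=x_1\text{ and no other pair among }x_0,\ldots,x_m\text{ is equal}\,].
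\]
Each of the $\binom{m+1}{2}$ pairs of positions has the same probability of being the only equal pair, and these events are disjoint. So $\sum_xw(x)^2\le1/\binom{m+1}{2}\le2/m^2$. Cauchy--Schwarz now gives $\sum_{x\in B}w(x)\le\sqrt{2|B|}/m$.
\end{proof}

Fix $p\in\Poly_d$. Call an unlabeled sample \emph{clean} if its entries are distinct and all lie in $S_p$. For sample size $m$, put
\[
\gamma=\gamma(d,m)=\frac{2\sqrt d}{m}+\frac{2}{\sqrt m}.
\]
The specialist for $\D_p$ and its certifier are both deterministic.

\algobox{\textbf{Learner $\A_p$.} Among $h_p$, the constant $0$ and the constant $1$, return the predictor with the fewest training mistakes, breaking ties in that order.

\medskip
\textbf{Certifier $\Cert_p$.} On a sample of size $m$, return $\min\{1,2\gamma(d,m)\}$ if the sample is clean, and return $1$ otherwise.}

\begin{lemma}\label{lem:certify}
The certifier $\Cert_p$ is sound for $\A_p$, and $\eps_{\Cert_p}(\D_p,m)\le2\gamma(d,m)+m^2/2^d$ for all $m$.
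\end{lemma}

\begin{proof}
A sample of size $m$ from $\D_p$ fails to be clean with probability at most $\binom m2/2^d$, which gives the second claim.

For soundness, fix any marginal $\D$, target $h\in\HH$ and sample size $m$. Assume $2\gamma<1$, since otherwise the certificate is always $1$. Let $\rho$ be the probability that $T=(x_1,\ldots,x_m)\sim\D^m$ is not clean, and let $\tau=\min\{\rho,1/2\}$. We show that $\tau+\gamma$ lies between the expected loss and the expected certificate.

If $h=h_p$, then $h_p$ has loss $0$. Otherwise $B=\{x\in S_p:h(x)=1\}$ has fewer than $2d$ points by~\ref{prop:roots}, and by Lemma~\ref{lem:birthday} the constant $0$ has loss
\[
\PP[h(x_1)=1]\le\rho+\PP[\,x_1\in B\text{ and }T\text{ is clean}\,]\le\rho+\frac{2\sqrt d}{m}.
\]
Moreover, one of the two constants has loss at most $1/2$. So the best of the three predictors, say $f^*$, satisfies $L(f^*,\D_h)\le\tau+2\sqrt d/m$.

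Let $\Delta$ be the sum of $|L(f,T_h)-L(f,\D_h)|$ over the three predictors $f$. Each $L(f,T_h)$ has mean $L(f,\D_h)$ and variance at most $1/(4m)$, so $\EE[\Delta]\le3/(2\sqrt m)$. Since $\A_p$ minimizes training error, $L(\A_p(T_h),\D_h)\le L(f^*,T_h)+\Delta$. Hence the expected loss of $\A_p$ is at most $\tau+\gamma$. Finally, since $\tau\le\rho$ and $\tau\le1/2$,
\[
\eps_{\Cert_p}(\D,m)=2\gamma+(1-2\gamma)\rho\ \ge\ 2\gamma+(1-2\gamma)\tau\ \ge\ \tau+\gamma.\qedhere
\]
\end{proof}

A learner that is not told $p$ does little better than guessing until it has $d$ examples.

\begin{lemma}\label{lem:hard}
For every learner $\A$ and all $N<d$, some $p\in\Poly_d$ has $\eps_\A(\D_p,N)\ge\frac12\bigl(1-d/2^d\bigr)$.
\end{lemma}

\begin{proof}
Draw $p\in\Poly_d$ uniformly, and run $\A$ with marginal $\D_p$ and target $h_p$. The test point and the training points are $(d,i_j,p(a_{i_j}))$ for $j=0$ and $j=1,\ldots,N$ respectively, where the indices $i_j$ are i.i.d.\ uniform in $[2^d]$ and independent of $p$. With probability at least $1-d/2^d$ we have $i_0\notin\{i_1,\ldots,i_N\}$. Condition on any such indices.

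The labeled training data and the test point are determined by the values of $p$ at $a_{i_0},\ldots,a_{i_N}$ and $b_{i_1},\ldots,b_{i_N}$. These are at most $2N+1\le2d-1$ field elements, and $b_{i_0}$ is not among them. By~\ref{prop:indep}, the value $p(b_{i_0})$ is uniform and independent of the prediction. The test label is thus an independent fair coin, and $\A$ errs with probability $1/2$. The error averaged over $p$ is therefore at least $\frac12(1-d/2^d)$, and some $p$ attains this bound.
\end{proof}

To finish, let $\A$ be relatively $(\alpha,\sigma)$-smart. Fix $\eta\in(0,1/2)$ and $0<\delta<(1-2\eta)/(8\alpha)$, and for each $m$ set $d=\lceil\delta^2m^2\rceil$. Suppose that $\sigma(m,\eta)<d$. Take $p$ from Lemma~\ref{lem:hard} with $N=\sigma(m,\eta)$, and compare $\A$ with the certifiable rate $\eps_{\Cert_p}$ of Lemma~\ref{lem:certify}:
\[
\frac12\Bigl(1-\frac d{2^d}\Bigr)\le\eps_\A\bigl(\D_p,\sigma(m,\eta)\bigr)\le\alpha\Bigl(\frac{4\sqrt d}{m}+\frac4{\sqrt m}+\frac{m^2}{2^d}\Bigr)+\eta.
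\]
As $m\to\infty$, the left side tends to $1/2$ and the right side tends to $4\alpha\delta+\eta<1/2$. So $\sigma(m,\eta)\ge d\ge\delta^2m^2$ for all large $m$. Letting $\delta$ increase to $(1-2\eta)/(8\alpha)$ proves Theorem~\ref{thm:lower}.\qed

\appendix
\section{Definition: OIG}\label{app:oig}

We use the same randomized version of the learner of~\cite{HLW94} as \cite[Appendix~A]{DP26a}. The \emph{one-inclusion graph} of $S=(x_1,\ldots,x_M)$ has as vertices the labelings $(h(x_1),\ldots,h(x_M))$ with $h\in\HH$. Two labelings are adjacent if they differ in exactly one position. For each multiset $S$, fix a random orientation of this graph that minimizes the largest expected outdegree. Given training data and a test point, the OIG learner lets $S$ consist of all these points. If only one vertex agrees with the training labels, it predicts according to that vertex. Otherwise two adjacent vertices agree with them, and it predicts according to the head of their edge.

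To see that this minimizes the worst-case transductive error, note that any learner $\B$ also defines a random orientation. For an edge in position $i$, give $\B$ the labels shared by the two endpoints, and direct the edge toward the endpoint that agrees with its prediction at $x_i$. Every edge leaving a labeling is a leave-one-out mistake on that labeling. So $M\eps^\trans_\B(S)$ is at least the largest expected outdegree of this orientation. For OIG the outgoing edges are the only mistakes, and its orientation is optimal. Hence $\eps^\trans_\oig(S)\le\eps^\trans_\B(S)$.

\end{document}
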